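# A Short Convergence Proof for Fictitious Play with Growing Samples in Finite Games with Identical Payoffs

Claude

*Autonomous unpublished manuscript*

## Abstract

Lambert, Epelman and Smith proved that, in a finite game with identical payoffs, sampled fictitious play with $\lceil Ct^\beta\rceil$ samples at iteration $t$ converges in beliefs to equilibrium with probability 1, provided $C>0$ and $\beta>\frac12$. We give a short, self-contained proof that works for every $\beta>0$. It consists of two one-step inequalities, both read off from the same random experiment, and the variance bound for a sample mean. It uses no Cesàro convergence, tail estimates, martingales or differential inclusions. In a separate section we combine the same inequalities with two textbook facts to cover any deterministic sample sizes that tend to infinity.

## 1 Introduction

This paper concerns the convergence theorem behind sampled fictitious play, a heuristic proposed by Lambert, Epelman and Smith (2005) for the problem

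$$\max\{u(y): y\in\mathcal Y^1\times\dots\times\mathcal Y^n\},$$

where the sets $\mathcal Y^i$ are finite. Each variable is treated as a player with payoff $u$. At iteration $t$, a sample of $k_t$ strategy profiles is drawn from the product of the players' empirical distributions, and each player makes a best reply to the sample. Their main result (Theorem 5 of their paper) is that the empirical distributions approach the set of Nash equilibria with probability 1 if $k_t=\lceil Ct^\beta\rceil$, with $C>0$ and $\beta>\frac12$.

Our contribution is a simpler proof of this theorem. It needs only $\sum_t 1/(t\sqrt{k_t})<\infty$, so it allows any $\beta>0$. Along the way it proves their Theorem 4, on fictitious play with best-reply errors of order $t^{-\alpha}$, $\alpha>0$.

Fictitious play goes back to Brown (1951) and Robinson (1951), and its convergence in games with identical payoffs to Monderer and Shapley (1996). Lambert, Epelman and Smith follow the latter proof. They expand the payoff into $3^n$ terms to show that the gains available from unilateral deviations are summable with weights $1/t$. They deduce convergence in the Cesàro mean, and recover ordinary convergence by counting iterations in suitable time windows. To handle sampling, they establish an almost sure rate of decay for the errors, using fourth moments and the Borel–Cantelli lemma. The restriction $\beta>\frac12$ comes from this last step.

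A second route is the convergence theorem of Leslie and Collins (2006) for generalised weakened fictitious play, which Swenson, Kar and Xavier (2015) apply to a single-sample variant of the algorithm. That theorem requires no rate of decay for the errors, and our convergence statements can also be derived from it. However, it rests on the theory of stochastic approximation of differential inclusions (Benaïm, Hofbauer and Sorin, 2005), including chain transitive sets and Sard's theorem.

We keep Monderer and Shapley's idea of summing the payoff increments, and shorten each of the three stages of the original proof.

1. We view the belief update as a lottery in which each player independently switches to a new strategy. Since payoffs can be taken nonnegative, outcomes with two or more switches can simply be discarded.
2. The same lottery bounds the decrease of the *square* of the largest deviation gain. This bound telescopes, which replaces both the Cesàro means and the time windows.
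3. We bound the *expected weighted sum* of the sampling errors, so no almost sure rate is needed.

These devices have precedents. Cardaliaguet and Hadikhanloo (2017, Lemma 2.7 of the preprint) isolate the scalar fact underlying Monderer and Shapley's argument: a nonnegative sequence with $\sum_t a_t/t<\infty$ and increments $O(1/t)$ tends to zero. Their proof retains the Cesàro means and the windows. Versions for general step sizes appear in Alber, Iusem and Solodov (1998) and Mairal (2013). Tracking a squared stationarity measure to turn a lower limit into a limit is familiar from stochastic gradient methods (see Bottou, Curtis and Nocedal, 2018, Section 4). Bounding the sampling error in expectation is standard for the stochastic Frank–Wolfe method (Reddi et al., 2016), of which sampled fictitious play is an instance.

Section 2 fixes the notation. Section 3 contains the entire proof of the main result, Theorem 3. Section 4, which is not needed for that proof, treats sample sizes that tend to infinity arbitrarily slowly.

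## 2 Games with Identical Payoffs and Belief Paths

Throughout, $\Gamma$ is a game with players $N=\{1,\dots,n\}$, finite strategy sets $\mathcal Y^i$, and a common payoff function $u$ on $\mathcal Y=\prod_i\mathcal Y^i$. We assume that $0\le u\le1$. This loses no generality: a positive affine change of $u$ preserves the equilibria and the algorithm, and multiplies the errors defined below by a constant.

Let $\Delta^i$ be the set of probability distributions on $\mathcal Y^i$, with pure strategies regarded as point masses, and let $\Delta=\prod_i\Delta^i$. For $f\in\Delta$, the expected payoff under independent play is

$$u(f)=\sum_{y\in\mathcal Y}u(y)\,f^1(y^1)\cdots f^n(y^n).\tag{1}$$

We write $(a,f^{-i})$ for $f$ with its $i$th component replaced by $a$, and put

$$v^i(f)=\max_{a\in\mathcal Y^i}u(a,f^{-i}),\qquad g(f)=\max_{i\in N}v^i(f)-u(f).$$

Since $u(f)$ is an average of the numbers $u(a,f^{-i})$, we have $v^i(f)\ge u(f)$ for every $i$. The *gap* $g$ is thus nonnegative and continuous. By definition, the set of Nash equilibria is $K=\{f\in\Delta:g(f)=0\}$.

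A *path* is a sequence $(y(t))_{t\ge1}$ in $\mathcal Y$. Its *beliefs* $f(t)\in\Delta$ are given by $f^i(t)=\frac1t\sum_{s\le t}y^i(s)$, so that

$$f^i(t+1)=(1-h_t)f^i(t)+h_t\,y^i(t+1),\qquad h_t=\frac1{t+1}.\tag{2}$$

The *errors* of the path are

$$e_t^i=v^i(f(t))-u\big(y^i(t+1),f^{-i}(t)\big)\in[0,1],\qquad e_t=\sum_{i\in N}e_t^i.$$

Ordinary fictitious play is the case $e_t\equiv0$. We abbreviate $u_t=u(f(t))$ and $g_t=g(f(t))$.

The path *converges in beliefs to equilibrium* if all accumulation points of $(f(t))$ lie in $K$. Because $g$ is continuous, this holds whenever $g_t\to0$.

## 3 Convergence of Approximate and Sampled Fictitious Play

### 3.1 Approximate Fictitious Play

We start with the two one-step inequalities.

**Lemma 1** *Every path in $\Gamma$ satisfies, for all $t\ge1$,*

$$u_{t+1}-u_t\ \ge\ h_t(g_t-e_t)-n^2h_t^2,\tag{3}$$

$$g_t^2-g_{t+1}^2\ \le\ 4nh_tg_t.\tag{4}$$

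**Proof:** Write $h=h_t$. By (2), we can draw a profile from $f(t+1)$ as follows: draw one from $f(t)$, and then let each player $i$ independently switch to $y^i(t+1)$ with probability $h$.

Nobody switches with probability $(1-h)^n\ge1-nh$. Player $i$ alone switches with probability $h(1-h)^{n-1}\ge h(1-nh)$. As $u\ge0$, discarding the other outcomes gives

$$u_{t+1}\ge(1-nh)u_t+h(1-nh)S=u_t+h(S-nu_t)-nh^2S,$$

where $S=\sum_i u(y^i(t+1),f^{-i}(t))$. Now (3) follows from $S\le n$ and

$$S-nu_t=\sum_i\big[v^i(f(t))-u_t\big]-e_t\ge g_t-e_t.$$

Somebody switches with probability at most $nh$, so the expectation of any $[0,1]$-valued function of the profile changes by at most $nh$. This applies to $u(f)$ and to each $u(a,f^{-i})$, whence $g_t-g_{t+1}\le2nh$. Therefore $g_t^2-g_{t+1}^2\le2g_t(g_t-g_{t+1})\le4nhg_t$. ■

**Theorem 2** *In a finite game with identical payoffs, every path with $\sum_t h_te_t<\infty$ converges in beliefs to equilibrium.*

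**Proof:** Summing (3) gives

$$\sum_t h_tg_t\le1+\sum_t h_te_t+n^2\sum_t h_t^2<\infty.$$

Since $\sum_t h_t=\infty$, we have $g_T\to0$ along some subsequence. Sum (4) from $t$ to $T-1$ and let $T\to\infty$ along that subsequence. This yields

$$g_t^2\le4n\sum_{s\ge t}h_sg_s.$$

The right side is the tail of a convergent series, so $g_t\to0$. ■

The hypothesis holds if $\max_i e^i_t=O(t^{-\alpha})$ for some $\alpha>0$. This case is Theorem 4 of Lambert, Epelman and Smith (2005).

### 3.2 Sampled Fictitious Play

Fix a deterministic sequence of positive integers $k_t$. The algorithm of Lambert, Epelman and Smith is the following.

**Sampled Fictitious Play Algorithm**

**Initialization:** Take any $y(1)\in\mathcal Y$, and let $f(1)=y(1)$.

**Iteration $t\ge1$:** Draw profiles $Y_1(t),\dots,Y_{k_t}(t)$ which, conditionally on the history $\mathcal H_t$ preceding this iteration, are independent with distribution $f^1(t)\times\dots\times f^n(t)$. For each $i\in N$, let $y^i(t+1)$ be any maximizer over $a\in\mathcal Y^i$ of

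$$\bar U_t^i(a)=\frac1{k_t}\sum_{j=1}^{k_t}u\big(a,Y_j^{-i}(t)\big).$$

Update the beliefs by (2).

**Theorem 3** *In a finite game with identical payoffs, sampled fictitious play with $\sum_t 1/(t\sqrt{k_t})<\infty$ converges in beliefs to equilibrium with probability 1. In particular, this holds for $k_t=\lceil Ct^\beta\rceil$ with any $C>0$ and $\beta>0$.*

**Proof:** Let $X_t^i(a)=\bar U_t^i(a)-u(a,f^{-i}(t))$. Given $\mathcal H_t$, this is a centered average of $k_t$ independent $[0,1]$-valued variables. Its conditional variance is at most $1/k_t$, so $E[\,|X_t^i(a)|\mid\mathcal H_t]\le1/\sqrt{k_t}$.

Let $a^*$ be a true best reply to $f^{-i}(t)$, and let $b=y^i(t+1)$. Since $\bar U_t^i(b)\ge\bar U_t^i(a^*)$,

$$e_t^i\le X_t^i(b)-X_t^i(a^*)\le\sum_{a\in\mathcal Y^i}|X_t^i(a)|.$$

(If $b=a^*$, the middle expression is zero.) With $m=\sum_i|\mathcal Y^i|$, we obtain

$$E[e_t\mid\mathcal H_t]\le\frac m{\sqrt{k_t}}.\tag{5}$$

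By monotone convergence, $E\sum_t h_te_t\le m\sum_t h_t/\sqrt{k_t}<\infty$. Hence $\sum_t h_te_t<\infty$ with probability 1, and Theorem 2 applies. ■

This completes the proof of the theorem of Lambert, Epelman and Smith.

## 4 Limiting Behavior under Slowly Growing Samples

Lemma 1 also gives a direct proof of convergence when $k_t\to\infty$ at an arbitrary rate. As in Benaïm, Hofbauer and Sorin (2005), the additional ingredient is that few numbers are equilibrium payoffs. We prove this by adapting the folklore algebraic proof of Sard's theorem for polynomials, and then use a level-crossing argument of a kind that is standard in stochastic approximation.

We need two textbook facts.

- A martingale bounded in $L^2$ converges with probability 1 (Williams, 1991, Chapter 12).
- Let $L$ be a finitely generated extension of a field $F$ of characteristic zero, and let $c\in L$ be transcendental over $F$. Then there is a *derivation* $D:L\to L$, that is, an additive map obeying the product rule, with $D=0$ on $F$ and $D(c)=1$ (Lang, 2002, Chapter VIII, §5).

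**Lemma 4** *In a finite game with identical payoffs, the set $u(K)$ is at most countable.*

**Proof:** Let $F\subset\mathbb R$ be the countable field generated by the numbers $u(y)$, $y\in\mathcal Y$. It suffices to show that $u(f)$ is algebraic over $F$ for each $f\in K$.

Suppose it is not. Let $L$ be generated over $F$ by the numbers $f^i(a)$, and take $D$ as above with $D(u(f))=1$. For each $i$ and $a$, either $f^i(a)=0$, so that $D(f^i(a))=0$, or $u(a,f^{-i})=u(f)$, because $f$ is an equilibrium. The product rule applied to (1) therefore gives

$$1=\sum_i\sum_{a\in\mathcal Y^i}u(a,f^{-i})\,D(f^i(a))=u(f)\sum_iD\Big(\sum_{a\in\mathcal Y^i}f^i(a)\Big)=n\,u(f)D(1)=0,$$

a contradiction. ■

**Theorem 5** *In a finite game with identical payoffs, sampled fictitious play with deterministic sample sizes $k_t\to\infty$ converges in beliefs to equilibrium with probability 1.*

**Proof:** Let $\eta_t=E[e_t\mid\mathcal H_t]$. The bound (5) holds for any sample sizes, so $\eta_t\to0$ with probability 1. The partial sums of $\sum_t h_t(e_t-\eta_t)$ form a martingale with second moments at most $n^2\sum_t h_t^2$, so this series converges with probability 1. Fix an outcome with both properties. Then

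$$R_t=\sum_{s\ge t}\big[h_s(e_s-\eta_s)+n^2h_s^2\big]\longrightarrow0.$$

For $\lambda\in\{0,\frac1{8n}\}$, consider the bounded sequence $w_t=u_t+\lambda g_t^2-R_t$. By (3) and (4),

$$w_{t+1}-w_t\ge h_t\big(\tfrac12g_t-\eta_t\big).\tag{6}$$

We claim that $w_t$ converges. Otherwise, Lemma 4 provides a number $c\notin u(K)$ strictly between its lower and upper limits, and $w_t\ge c>w_{t+1}$ for infinitely many $t$. At these times, (6) gives $g_t<2\eta_t$ and $0\le w_t-c\le h_t\eta_t$. Along them, therefore, $g_t\to0$ and $u_t\to c$. By compactness of $\Delta$, some $f\in K$ has $u(f)=c$, a contradiction.

Applying the claim to both values of $\lambda$ and subtracting, we see that $g_t$ converges. If its limit were positive, (6) and $\sum_t h_t=\infty$ would make $w_t$ unbounded. Hence $g_t\to0$. ■

## 5 Conclusions

In a finite game with identical payoffs, convergence of sampled fictitious play with polynomially growing samples reduces to two telescoping sums and a variance bound. The variance bound makes the errors summable with weights $h_t$. The first sum transfers this summability to the gaps, and the second forces the gaps to zero. The exponent $\frac12$ plays no role: the same proof covers every positive exponent, and the argument of Section 4 covers all deterministic sample sizes tending to infinity. As in the original theorem, the conclusion is convergence to the set of equilibria. We make no claim of convergence to a single point or to a global optimum.
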